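# An (8/5 + ε)-Approximation for Dial-a-Ride on a Line: Carrying Small Requests in Boxes

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In dial-a-ride on a line, one vehicle of bounded capacity has to carry requests between points of a path, without unloading any of them on the way. There are no release times, and the goal is a shortest closed tour. The best known approximation factor is 2, already when all demands are equal [Charikar and Raghavachari, FOCS 1998]. The natural flow lower bound cannot certify a smaller factor.

We give a polynomial-time $(8/5+\varepsilon)$-approximation. It is deterministic for equal demands. For arbitrary unsplittable demands it is randomized and the guarantee holds in expectation; in this case any factor below $3/2$ is NP-hard. For equal demands we also settle the existence of approximation schemes. There is a PTAS for every fixed number of seats. If the number of seats is part of the input, there is no PTAS unless P = NP, but one can achieve $(1+\varepsilon)\mathrm{opt}$ plus a single round trip along the path.

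The main tool is a *boxing lemma*. It packs the small requests into boxes without knowing the route. Every route with a bounded number of passes that carries the requests can then carry almost all of the boxes in the same seats.

## 1 INTRODUCTION

Dial-a-Ride on a Line (DRL) is the offline routing problem of an elevator or a shuttle. We are given a path $G=(V,E)$ with lengths $\ell(e)>0$, a depot $o\in V$, and a set $T$ of requests. Request $i$ has a source $s(i)$, a target $t(i)\ne s(i)$, and a demand $d(i)\in(0,1]$. A vehicle of capacity 1 starts and ends at $o$. It must pick up each request at its source and keep it on board until it delivers it at its target. We minimize the distance traveled and denote the optimum by opt. The classical case is that of *unit demands*, where $d(i)=1/k$ for all $i$ and $k$ is the number of seats.

Let $P(i)$ be the subpath between $s(i)$ and $t(i)$, and let $T_e=\{i:e\in P(i)\}$. The *load* of $Q\subseteq T$ on $e$ is its total demand $d(Q\cap T_e)$ there, and the load of $Q$ is the maximum over all edges. We write $|J|$ for the length of a subpath $J$. We assume that each end of $G$ is the depot or an endpoint of a request, so that $\mathrm{opt}\ge 2|G|$.

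DRL is polynomial for $k=1$ [2] and NP-hard for every fixed $k\ge2$ [4, 14]. For unit demands Charikar and Raghavachari [6] gave a 2-approximation (see also [17]). To our knowledge this factor has not been improved.

A tour crosses every edge, in each direction, at least once and at least as often as the larger of the two directed loads. This *flow bound* can be off by a factor of 2. Take $k$ requests from 0 to 1, $k$ requests from 1 to 0, and many tiny requests of negligible total length spread over $[0,1]$. The flow bound is about 2. The optimum is about 4, because the vehicle must reach every tiny request with a seat to spare.

### 1.1 Our results and techniques

**Theorem 1.** *For every constant $\varepsilon>0$ there is a polynomial-time $(8/5+\varepsilon)$-approximation algorithm for DRL. It is deterministic for unit demands. For arbitrary demands it is randomized, and the ratio holds in expectation.*

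If all requests have the same source and target, DRL with arbitrary demands is bin packing. Hence a ratio below $3/2$ is NP-hard. We do not close the gap between $3/2$ and $8/5$. For unit demands we prove more.

**Theorem 2.** *Consider DRL with unit demands and a constant $\varepsilon>0$.*

*(a) A tour of length at most $(1+\varepsilon)\mathrm{opt}+2|G|$ can be computed in deterministic polynomial time, with $k$ part of the input.*

*(b) For every fixed $k$ there is a deterministic PTAS.*

**Theorem 3.** *There is a constant $\varepsilon_0>0$ such that DRL with unit demands and $k$ part of the input is NP-hard to approximate within $1+\varepsilon_0$, even if all requests go to the right.*

Our starting point is the work of Grandoni, Mömke, Wiese, and Zhou [13] on Unsplittable Flow on a Path (UFP). They broke the barrier of 2 for UFP by placing small tasks into boxes and treating boxes and large tasks in one dynamic program (DP). One straight trip of our vehicle is a UFP solution with uniform capacities, which suggests the same plan. However, their horizontal slicing lemma needs half of the capacity to be free, and we cannot discard any request. Moreover, a good tour may zigzag with requests on board.

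We replace slicing by a boxing lemma that loses an arbitrarily small load. The boxes are computed from the input alone, and they fit every route that passes each edge a bounded number of times. The recursion follows the boxing technique of Buchsbaum et al. [5] for dynamic storage allocation, which bounds the load of the boxes. What we add is that the boxes fit into the seats of the requests, step by step, on an unknown route. That argument uses linear grouping [11].

Two difficulties remain.

- The lemma leaves a few requests over. We carry them in *lanes*, that is, in a little capacity reserved on one extra round trip. This would double the cost of the edges that the optimum crosses only once in each direction. So we also consider cutting the path at those edges. Inside each resulting segment the vehicle may always be full, but we show that lanes can be created with $3/2+\varepsilon$ round trips. Balancing the two options gives $8/5$.
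- Where the load is high, the DP cannot remember all passes. There we can afford constantly many extra round trips. The boxing lemma then gives the ratio $1+\varepsilon$ for unit demands. For arbitrary demands we obtain $1.58+\varepsilon$ from harmonic weights [19] and the round-and-approximate method of Bansal, Caprara, and Sviridenko [3].

### 1.2 Other related work

If requests may be unloaded temporarily, DRL with unit demands is polynomial [14]. For general metrics see [6, 15, 21]. When all requests start at the depot, one obtains unsplittable capacitated vehicle routing, which was studied on a line in [8] and has a $(3/2+\varepsilon)$-approximation on trees [20].

UFP now has a PTAS [12]. Partitioning all tasks into few UFP solutions is studied in [16]. In busy time scheduling one pays for the total length of straight trips, which need not form a tour. There are 2-approximations for unit demands [1, 18], and Chen [7] recently gave a PTAS for fixed capacity. These results do not model a vehicle that turns around with requests on board.

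## 2 OVERVIEW AND REQUEST CLASSIFICATION

We assume that $\varepsilon$ is small and $1/\varepsilon$ is an integer. The $O(\cdot)$ notation hides absolute constants only. Let $\rho=1$ for unit demands and $\rho=1.58$ for arbitrary demands. All algorithms below are deterministic for unit demands.

**Walks and rides.** A *walk* is a sequence of steps, each of which crosses an edge or is *idle* at a vertex. A *ride* of $i$ is a subwalk from $s(i)$ to $t(i)$ that visits neither vertex in between. It stays inside $P(i)$, and two different rides with the same source and target share no step. Every subwalk from $s(i)$ to $t(i)$ contains a ride, so it suffices to specify such a subwalk.

A family of walks *serves* $Q$ with capacity $r$ if the requests of $Q$ have rides such that the demand on board is at most $r$ on every step. By default $r=1$. The *room* on a step is 1 minus the demand on board.

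**Fact 4.** *A ride of $i$ can carry, in place of $i$, any set of requests that have the direction of $i$, lie inside $P(i)$, and have load at most $d(i)$.*

Indeed, it contains a ride of each of them, and those on board on any step share an edge.

**Fact 5.** *Requests of one direction with load at most $X$ and demands at most $r$ can be split into at most $4X/r+2$ groups of load at most $r$. If all demands are at most $\gamma r$, or all equal $r/j$ for one integer $j$, then $X/((1-\gamma)r)+1$ groups suffice.*

Proof. Use first fit in the order of left endpoints. For the first claim, treat demands above $r/2$ separately. A group rejects a request only if its load on the leftmost edge of that request is at least $r/2$, respectively $(1-\gamma)r$. □

**Lemma 6 (Shortcut).** *Let $S$ be a nonempty subwalk that stays inside a subpath $J$, and delete the requests whose rides are contained in $S$. Then $S$ can be replaced by a walk inside $J$ with at most 4 steps on each edge, so that all other requests are still served. At some moment of the new walk, only the requests whose rides start before $S$ and end after $S$ are on board. We say that these requests pass $S$.*

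Proof. Go to the left end of $J$, to its right end, to its left end again, and then to the last vertex of $S$. Deliver the requests whose rides end in $S$ by the end of the second move. Pick up those whose rides start in $S$ during the third move. The demand on board is bounded first by that on the first step of $S$, and afterwards by that on the last step. □

**Segments.** Append an edge of length 0 to each end of $G$. An edge is *narrow* if the rightward and the leftward requests each have load at most 1 on it. Two narrow edges $e$ and $e'$, with $e$ on the left, define the *segment* $[a,b]$ of vertices between them. A request is *inner* if $P(i)\subseteq[a,b]$, *outer* if $P(i)$ contains $e$ or $e'$, and *through* if it contains both.

A *solution* of the segment consists of a walk $W^\to$ from $a$ to $b$ and a walk $W^\leftarrow$ from $b$ to $a$. Both stay inside $[a,b]$, respect the capacity, and satisfy the following.

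1. Together they serve the inner requests.
2. $W^\to$ carries the rightward outer requests. Such a request boards at the start if it uses $e$, and otherwise at a visit to its source (w.l.o.g. the last one). It stays until the end if it uses $e'$, and otherwise until a visit to its target (w.l.o.g. the first one). The same holds symmetrically for $W^\leftarrow$. We regard these rides as extending beyond the walk.
3. If $o\in[a,b]$, one of the walks has an idle step at $o$ with nothing on board.

The *crossing number* $n(f)$ of an edge $f$ is the number of rightward steps on it, which equals the number of leftward steps. The cost of the solution is $2\sum_f\ell(f)n(f)$.

Take any sequence of narrow edges from the first edge to the last, and a solution for each segment between consecutive ones. These concatenate to a closed walk, which is a feasible tour when started at the idle step at $o$.

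Conversely, let $n^*$ be the crossing numbers of an optimal tour. No ride passes through an end of $G$, so we may assume $n^*=1$ on the two new edges. Every edge with $n^*=1$ is narrow, and the tour induces a solution of the segment between any two such edges. Segments with $a=b$ are solved directly.

**Lanes.** Consider a segment with $a\neq b$. Let $R$ be 1 minus the smaller of the total demands of the rightward and the leftward through requests. On every step, the requests that are not through have demand at most $R$. If $R=0$, the optimal tour crosses the segment straight, so we only need segments with $R>0$.

A *lane* is a pair of dummy inner requests, one from $a$ to $b$ and one from $b$ to $a$, each of demand $\lambda:=\varepsilon R/6$.

**Lemma 7.** *A solution with crossing numbers $n$ can be turned into one that also serves three lanes, with crossing numbers $n'$ such that $n\le n'\le n+3$ and*
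$$\sum_f\ell(f)\,(n'(f)-n(f))\le(3/2+\varepsilon)\,|[a,b]|.$$
*If there are no outer requests, we can take $n'=n+1$.*

Proof. By symmetry, let the rightward through requests have demand $1-R$. Let $Z$ be the set of rightward requests that use $e$ but not $e'$. If $d(Z)\le R/2$, prepend the walk $a\to b\to a$ to $W^\to$. It has room at least $R/2\ge3\lambda$.

Otherwise, by averaging, there is a subpath $[p,p']$ of length at most $\varepsilon|[a,b]|$ such that the requests of $Z$ with targets in it have demand at least $\varepsilon R/2=3\lambda$. They are all on board when $W^\to$ first arrives at $p$. At this moment insert the closed walk
$$p\to p'\to a\to b\to a\to p'\to p,$$
with $a$ and $b$ exchanged if $p'$ is closer to $b$. Deliver those requests during the first move and keep the others on board. This creates room $3\lambda$ for a full pass in each direction. We added round trips over $[a,b]$, over $[p,p']$, and over at most half of $[a,b]$. □

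Let $\varphi(x)=x$ for $x\le1/\varepsilon$ and $\varphi(x)=\rho x$ otherwise. Our main technical statement is the following.

**Lemma 8.** *There is a polynomial-time algorithm that computes a solution of a given segment or reports failure. Suppose that the segment has a solution with three lanes and crossing numbers $n$. Then the algorithm succeeds, and its expected cost is at most $(1+O(\varepsilon))\cdot2\sum_f\ell(f)\varphi(n(f))$. For unit demands and fixed $k$, the same holds without lanes.*

Proof of Theorems 1 and 2. Run Lemma 8 on all segments, and find the cheapest concatenation by a shortest path computation.

Let $\psi(x)=x$ for $x\le1/\varepsilon-3$ and $\psi(x)=\rho x$ otherwise. If $x\le x'\le x+3$, then $\varphi(x')\le(1+O(\varepsilon))\psi(x)+(x'-x)$.

One candidate uses all of $G$ as a single segment, which has no outer requests. By Lemmas 7 and 8 its expected cost is at most
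$$(1+O(\varepsilon))\cdot2\sum_f\ell(f)\big(\psi(n^*(f))+1\big).\tag{1}$$
A second candidate cuts at all edges with $n^*=1$. Its expected cost is at most
$$(1+O(\varepsilon))\cdot2\sum_f\ell(f)\Big(\psi(n^*(f))+\tfrac32\cdot\mathbf 1[n^*(f)\ge2]\Big).\tag{2}$$
Average (1) and (2) with weights $3/5$ and $2/5$. An edge with $n^*=1$ gets the coefficient $8/5$. An edge with $2\le n^*\le1/\varepsilon-3$ gets $n^*+6/5\le\frac85n^*$. Any other edge gets $\rho n^*+6/5\le(\rho+O(\varepsilon))n^*$. Rescaling $\varepsilon$ gives Theorem 1.

Theorem 2(a) is (1) with $\rho=1$. Theorem 2(b) is the last sentence of Lemma 8 applied to all of $G$. □

**Classification.** The rest of the main text proves Lemma 8. Fix a segment and a large constant $K$. From now on $e$ denotes an arbitrary edge of the segment.

An edge is *heavy* if the inner requests, without dummies, have load more than $KR$ on it. Each step carries inner demand at most $R$, so heavy edges have $n(e)>K/2$. An inner request is *deep* if all its edges are heavy, and *shallow* otherwise. A *heavy stretch* is a maximal subpath of heavy edges that contains a deep request.

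A shallow request that uses $e$ also uses the nearest non-heavy edge on the left or on the right of $e$, possibly $e$ itself. Hence the shallow requests have load at most $2KR$. We will split them into large and small ones in Section 3. The deep requests are handled by the next lemma, proved in Sections 4.2 and 4.3.

**Lemma 9.** *There are a constant $C=C(\varepsilon)$ and a polynomial-time algorithm with the following guarantee. Given requests $Q$ on a path $H$ and a capacity $r\ge\max_{i\in Q}d(i)$, it computes a closed walk in $H$ that serves $Q$ with capacity $r$ and is empty at some visit to each vertex. Suppose that some family of walks in $H$ serves $Q$ with capacity $r$, using at most $n(e)$ steps per direction on each edge $e$. Then the expected length of the computed walk is at most*
$$2\sum_{e\in H}\ell(e)\big((\rho+O(\varepsilon))\,n(e)+C\big).$$

## 3 BOXED SOLUTIONS

A *box* is an artificial request that will be replaced by real ones using Fact 4. We state the boxing lemma for rightward requests; the other direction is symmetric.

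**Lemma 10 (Boxing lemma).** *For all $\eta\in(0,1)$ and $N\in\mathbb N$ there is $\gamma\in(0,\eta)$ such that the following holds. Let $Q$ be a set of rightward requests on a path, with load at most $\Lambda$ and demands at most $\gamma^2\Lambda$. In polynomial time we can compute rightward boxes on this path, each of demand $g=\gamma\Lambda$, and distribute $Q$ among the boxes and a leftover set, such that:*

*(1) The requests in a box lie inside its path and have load at most $g$. The leftover set has load at most $\eta\Lambda$.*

*(2) Take any family of walks with at most $N$ rightward steps on each edge, and any rides for $Q$ in it. Then all boxes, except for a set of load at most $\eta\Lambda$, have rides with the following property. On every step, the demand of the boxes on board is at most the demand of the requests of $Q$ on board.*

Proof. Let $\beta=\eta\Lambda/11$. Choose a large integer $q$ depending on $\eta$ and $N$. Then choose $\gamma$ sufficiently small, with $\beta/g$ an integer. All demands are at most $\gamma g$.

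*Construction.* We build a binary tree whose nodes are subpaths with at least one edge. The root is the whole path. At a node $I$ we choose an edge $c\in I$. The children are the two sides of $c$ in $I$, whenever they contain an edge. Let $Q_I$ be the set of requests that lie inside $I$ and use $c$. These sets partition $Q$.

We will declare some requests of $Q_I$ *loose*, of total demand at most $3\beta$. Each loose request of a proper ancestor of $I$ puts a mass equal to its demand on each of its endpoints. Let $\mu(I)$ be the mass on the interior vertices of $I$. We choose $c$ incident to a median of this mass. Then each child $I'$ has $\mu(I')\le\mu(I)/2+3\beta$, so $\mu\le6\beta$ at all nodes.

We process the tree top-down and do three things at $I$.

(a) *Spanning boxes.* Let $S(I)\le\Lambda$ be the demand of the loose requests of proper ancestors whose paths contain $I$. It does not decrease down the tree. Create boxes with path $I$ until the spanning boxes of $I$ and its ancestors have total demand $\beta\lfloor S(I)/\beta\rfloor$.

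(b) *Cell boxes.* Remove from $Q_I$ the requests with the leftmost sources until their demand reaches $\beta$ or nothing remains. Do the same with the rightmost targets. The removed requests are loose.

Sort the rest by source and cut it into at most $q+1$ consecutive groups of demand at most $2\Lambda/q$ each. Do the same by target. A *cell* is the intersection of a source group and a target group. While a cell has unassigned demand at least $g$, create a box whose path is the union of all paths in the cell. Fill it with requests of the cell of total demand between $(1-\gamma)g$ and $g$.

What remains is loose. In total the loose demand of $Q_I$ is at most $2(\beta+\gamma g)+(q+1)^2g\le3\beta$.

(c) *Placing loose requests.* Take the loose requests of $Q_I$ one by one. A spanning box of $I$ or of an ancestor can accept a request if its requests that share an edge with $I$, including the new one, have total demand at most $g$. Put the request into such a box if one exists, and into the leftover set otherwise.

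*Proof of (1).* Cell boxes are clearly feasible. For a spanning box and an edge $e$, consider the last request using $e$ that was put into the box. The test in (c) shows that the load on $e$ is at most $g$.

Now consider the last leftover request using $e$, say from $Q_I$. At that time the loose requests sharing an edge with $I$ have demand at most $S(I)+\mu(I)+3\beta\le S(I)+9\beta$. Every available spanning box holds at least $(1-\gamma)g$ of this demand, so together they hold at least $(1-\gamma)(S(I)-\beta)$. The leftover load on $e$ is therefore at most $10\beta+\gamma\Lambda\le\eta\Lambda$.

*Proof of (2) for spanning boxes.* These use only the seats of loose requests. Lay out the requests counted in $S(I)$ as consecutive intervals in $[0,S(I))$, with lengths equal to their demands, extending the layout of the parent. The boxes created at $I$ correspond to the range from the parent's value of $\beta\lfloor S/\beta\rfloor$ to that of $I$. Nested nodes have disjoint ranges.

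The ride of each request meeting this range contains a rightward ride of the path $I$; fix one. There are at most $N$ rides of $I$. If a portion $x$ of the range belongs to one of them, give that ride to $\lfloor x/g\rfloor$ boxes. The nodes whose boxes use a given step are nested, so no portion of a request is used twice on it.

At $I$, boxes of demand at most $Ng$ get no ride, and if $I$ has any spanning boxes, they have demand at least $\beta$. Hence the spanning boxes without rides have load at most $(Ng/\beta)\Lambda\le\eta\Lambda/2$.

*Proof of (2) for cell boxes.* Fix $I$. Its cell boxes use only the seats of the requests that they contain. Color each such request by a step $\sigma$ in which its ride crosses $c$ rightward. There are at most $N$ colors. If color $\sigma$ has demand $x$ in a cell, give this color to $\lfloor x/g\rfloor$ boxes of the cell.

In each color, discard the boxes with the rightmost targets until their demand reaches $2\Lambda/q$ or none remains. Do the same with the leftmost sources.

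We claim that, for each color and vertex $v$, the remaining boxes with target at or right of $v$ have at most the demand of the requests with target at or right of $v$. Such boxes come from target groups that contain a target at or right of $v$. All these groups, except possibly one, contain only such targets. In each group, the boxes of a color have at most the demand of the requests of that color. So before discarding the excess was at most $2\Lambda/q$, and the claim follows. The symmetric claim holds for sources.

Carry a remaining box of color $\sigma$ from the last visit to its source before $\sigma$ until the first visit to its target after $\sigma$. These visits exist by the claim. Consider a step $\tau$ at or after $\sigma$ in the same walk. A box or request of color $\sigma$ is on board exactly if its target lies beyond all vertices visited from the start of $\sigma$ to the start of $\tau$. The claim thus gives the required inequality. Earlier steps are symmetric.

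The cell boxes of $I$ without rides have demand at most
$$2\gamma\Lambda+N(q+1)^2g+2N(2\Lambda/q+g)\le\eta\beta/2.$$
On every edge used by a cell box of $I$, the set $Q_I$ has load at least $\beta$, because of the requests removed at the start of (b). Summing over $I$, the cell boxes without rides have load at most $\eta\Lambda/2$. □

Applying (2) to a single straight walk shows that
$$\text{the boxes have load at most } d(Q\cap T_e)+\eta\Lambda \text{ on each edge } e.\tag{3}$$

We return to our segment. Given $K$, let $A=K/\varepsilon$ and $N=c_0A$ for a sufficiently large absolute constant $c_0$. Let $\Lambda=2KR$ and $\eta=\lambda/\Lambda=\varepsilon/(12K)$, and take $\gamma$ from Lemma 10.

A shallow request is *small* if $d(i)\le\gamma^2\Lambda$, and *large* otherwise. Apply Lemma 10 to the small requests of each direction. The *items* are the large requests, the boxes, and the two dummies of one lane. By (3), each edge is used by $O(1/\gamma^2)$ items.

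In the variant for fixed $k$ we take $A=Kk$, and the items are simply the shallow requests. Each edge is then used by at most $2Kk$ items.

**Definition 11 (Boxed solution).** *A boxed solution is a solution of the segment in which the inner requests are replaced by the items, and all crossing numbers are at most $N$. For each heavy stretch $H$ it has one idle step at a vertex of $H$, called the stop of $H$. There are no other idle steps, apart from the one at the depot.*

*If the room at the stop of $H$ is $r$, its price is the length of the walk that Lemma 9 computes for the deep requests of $H$ and capacity $r$. The price is $\infty$ if one of their demands exceeds $r$. The value of a boxed solution is its cost plus the prices of its stops.*

A boxed solution yields a solution whose cost is its value. By Fact 4 we replace the boxes by their contents and the lane by the two leftover sets. At each stop we insert the closed walk of Lemma 9.

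We try $1/\varepsilon$ values of $K$. Let $K_1=2\lceil C+1\rceil/\varepsilon$ and $K_{j+1}=2A_j/\varepsilon$, where $A_j$ is the value of $A$ for $K_j$.

**Lemma 12.** *Under the assumption of Lemma 8, for some $K\in\{K_1,\dots,K_{1/\varepsilon}\}$ there is a boxed solution of expected value at most $(1+O(\varepsilon))\cdot2\sum_e\ell(e)\varphi(n(e))$.*

Proof. The ranges $(K_j/2,A_j/\varepsilon]$ are disjoint. Choose $K=K_j$ such that the edges with $K/2<n(e)\le A/\varepsilon$ contribute at most an $\varepsilon$ fraction of the cost of the given solution. We modify this solution in three steps.

*Step 1: stops.* For each heavy stretch $H$, let $r_H$ be the largest total demand of its deep requests on a single step. Insert the stop of $H$ just before such a step. Delete all deep requests. The stop now has room at least $r_H$, and the later modifications preserve this.

*Step 2: bounded crossing numbers.* Delete one of the three lanes. Then every edge has a step with room at least $\lambda$.

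Consider a maximal subpath $J$ of edges with $n(e)>A$. These subpaths are vertex-disjoint, and we treat them one after another. A *visit* is a maximal nonempty subwalk inside $J$. The edges next to $J$ have crossing number at most $A$, so there are at most $2A+2$ visits. Apply Lemma 6 to each of them.

Choose the visit whose passing requests have the smallest total demand, and call this demand $1-r$. Passing requests were on board throughout their visit. Hence $r$ is at least $\lambda$, at least the demand of every request just deleted, and at least the room of every idle step in a visit.

At the moment provided by Lemma 6 for this visit, insert round trips over $J$, each with room $r$. One round trip restores all idle steps that were in $J$, including the one at the depot. The deleted requests have load at most $2KR+2\lambda$ per direction. By Fact 5 they are served by $O(KR/\lambda)=O(A)$ further round trips. In the variant for fixed $k$ we have $r\ge1/k$ whenever a request was deleted, so $O(Kk)=O(A)$ round trips suffice without lanes.

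All crossing numbers on $J$ are now $O(A)$, and thus all crossing numbers are at most $N$.

*Step 3: boxes.* Replace the small requests by boxes using Lemma 10(2). The boxes without rides have load at most $\lambda$ per direction, so by Fact 4 they can replace the second lane. The demand on board does not increase on any step. We skip this step in the variant for fixed $k$.

*The value.* Edges with $n(e)\le K/2$ keep their cost. Edges with $K/2<n(e)\le A/\varepsilon$ now have crossing number $O(n(e))$, and the remaining edges have crossing number $O(\varepsilon\, n(e))$. So all edges with $n(e)>K/2$ together cost an $O(\varepsilon)$ fraction of the original total.

The original walks, restricted to $H$, serve its deep requests with capacity $r_H$. On $H$ we have $n(e)>K/2$, so $n(e)>1/\varepsilon$ and $C\le\varepsilon n(e)$. Our construction does not depend on the random choices in Lemma 9. Hence the expected prices sum to at most $(\rho+O(\varepsilon))\cdot2\sum_{e:\,n(e)>K/2}\ell(e)n(e)$, and the lemma follows. □

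## 4 AN IMPROVED APPROXIMATION ALGORITHM

We first compute a best boxed solution. Then we prove Lemma 9, for unit demands and in general.

### 4.1 The Algorithm

For each of the $1/\varepsilon$ values of $K$ we compute the items and run a DP that scans the segment from left to right. A boxed solution has polynomially many steps, and we number the steps of each walk consecutively.

Every step of $W^\to$ gets two *markers*: the rightmost vertex visited up to its start, and the leftmost vertex visited from its end onward. They determine which outer requests are on board. Markers for $W^\leftarrow$ are symmetric.

A DP cell for an edge $e$ specifies:

1. for each of the at most $2N$ steps on $e$, its walk, direction, number, and markers;
2. for each item using $e$, the walk of its ride and the numbers of its first and last steps;
3. if $e$ lies in a heavy stretch, whether the stop of this stretch is to the left of $e$.

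There are polynomially many cells. A transition at a vertex $v$ joins cells of its two edges, or starts or ends the scan if $v\in\{a,b\}$. It also specifies the at most two idle steps at $v$, with the same data. We require the following.

- The steps entering and leaving $v$ are matched in pairs of the same walk, with consecutive numbers and consistent markers. The only exceptions are the first and the last step of each walk, at $a$ and $b$.
- The two cells agree on their common items.
- The ride of an item starts by leaving its source, ends by entering its target, and visits neither in between. This is checked at those two vertices.
- The demand on board is at most 1 on every step.
- Each heavy stretch gets exactly one stop, and the depot gets its empty idle step.

Following predecessors decreases the step number, so every step leads back to the start of its walk. Thus a sequence of valid transitions describes exactly two walks and no extra cycles. The room at a stop is determined by its transition, so only polynomially many prices are needed. We compute each of them once.

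A shortest path through the cells gives a boxed solution of minimum value. Together with Lemma 12, this proves Lemma 8.

### 4.2 Deep requests with unit demands

It remains to prove Lemma 9. Scale the demands so that $r=1$.

We use the standard Euler tour argument (cf. [2]). Suppose that a family of walks, each empty at both ends, has at most $m(e)$ steps per direction on each edge $e$. Add empty one-step walks until there are exactly $m(e)+1$ steps per direction. View every walk as an arc from its start to its end. The resulting digraph is balanced and connected. An Euler tour joins the walks into one closed walk that is empty at some visit to each vertex.

Define the harmonic weight $w(i)=1/\lfloor1/d(i)\rfloor$, so that $d(i)\le w(i)\le2d(i)$. Let $w^\to(e)$ and $w^\leftarrow(e)$ be the total weights of the rightward and leftward requests using $e$.

**Lemma 13.** *For arbitrary demands, we can compute in deterministic polynomial time a closed walk that serves all requests, is empty at some visit to each vertex, and has crossing numbers at most $(1+O(\varepsilon))\max\{w^\to(e),w^\leftarrow(e)\}+C'$. Here $C'$ depends only on $\varepsilon$.*

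Proof. Take $\gamma$ from Lemma 10 for $\eta=\varepsilon$ and $N=1$. Let $\Lambda=1/\gamma^2$, so that $g=1/\gamma$ and all demands are at most $\gamma^2\Lambda$.

Consider one direction. The requests with $d(i)\le\gamma$ form one class. Raise each other demand to $w(i)$, and form one class for each resulting value. Fix a class and let $L(e)$ be its load on $e$.

Repeatedly remove a *layer* from the class. This is an inclusion-minimal subset whose load on each edge is at least the minimum of $\Lambda/3$ and the remaining load. By minimality, each request of a layer uses an edge on which the layer has load less than $\Lambda/3+1$. Considering the nearest such edges on both sides of $e$ shows that the layer has load at most $2(\Lambda/3+1)\le\Lambda$. Moreover, at most $3L(e)/\Lambda+1$ layers use $e$.

For each layer, apply Lemma 10 separately on each maximal subpath $J$ of edges used by the layer. By Fact 5, the content of a box is served by at most $g/(1-\gamma)+1\le(1+3\gamma)g$ straight walks along the box. The leftover set is served by $O(\varepsilon\Lambda)$ straight walks along $J$.

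By (3), a layer with load $x>0$ on $e$ contributes at most $(1+3\gamma)x+O(\varepsilon\Lambda)$ steps on $e$. So the class contributes at most $(1+O(\varepsilon))L(e)+O(\varepsilon\Lambda)$ steps. Sum over the at most $1/\gamma+1$ classes, and join the walks of both directions by an Euler tour. □

If all demands are equal, every step of a feasible walk carries weight at most 1. Then $w^\to(e),w^\leftarrow(e)\le n(e)$, and Lemma 13 gives Lemma 9 with $\rho=1$.

### 4.3 General case

Call a request *bulky* if $d(i)>\varepsilon$. We first serve a random part of the bulky requests by rounding a linear program, and then apply Lemma 13 to the rest.

An *$M$-piece* is a walk with at most $M$ steps on each edge, together with a set of bulky requests that it serves. In this subsection we omit idle steps.

**Lemma 14.** *There is $M=M(\varepsilon)$ such that the following holds. If a family of walks of total length $X$ serves the bulky requests, then so does a family of $M$-pieces. The pieces use each original step at most once, and their additional steps have total length $O(\varepsilon X)$.*

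Proof. Let $\kappa=4+4/\varepsilon$. The *range* of a walk is the subpath that it visits.

While a walk of the family has a subwalk longer than $\kappa$ times its range, take a minimal such subwalk $S$, with range $J$. Set $S$ aside together with the requests whose rides it contains, and replace it using Lemma 6. This adds new steps of length at most $4|J|$ and shortens the walk by at least $(\kappa-4)|J|$. So the process ends, and the new steps have total length at most $\varepsilon X$.

In all resulting walks, including those set aside, every subwalk is at most $\kappa+1$ times as long as its range.

Consider one resulting walk, with length $X'$ and $m(e)$ steps on $e$. Let $\ell_A$ be the total length of the edges with $m(e)>A$. Since $\sum_{j\ge0}2^j\ell_{2^j}\le2X'$, for every $h$ there is $A=2^j$ with $j<h$ and $A\ell_A\le2X'/h$.

Each maximal subpath $J$ of edges with $m(e)>A$ has at most $2A+1$ visits, each of length at most $(\kappa+1)|J|$. Apply Lemma 6 to all these visits, and serve each deleted request by its own straight walk. A step carries at most $1/\varepsilon$ bulky requests, so the added length is at most
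$$(2A+1)\big(4+(\kappa+1)/\varepsilon\big)\ell_A.$$
This is at most $\varepsilon X'$ for a suitable $h=h(\varepsilon)$. Now every walk has at most $M:=4(2^{h+1}+1)$ steps on each edge. □

For an $M$-piece $P$, let $m_P^\to(e)$ and $m_P^\leftarrow(e)$ count its steps on $e$ in the two directions. Consider the linear program
$$\begin{aligned}
\min\ &2\textstyle\sum_e\ell(e)\,y_e\\
\text{s.t. }&\textstyle\sum_{P\ni i}x_P\ge1&&\text{for all bulky } i,\\
&\textstyle\sum_Px_Pm_P^\to(e)\le y_e,\quad\sum_Px_Pm_P^\leftarrow(e)\le y_e&&\text{for all } e,\\
&x,y\ge0.
\end{aligned}$$
By Lemma 14 its value is at most $(1+O(\varepsilon))\cdot2\sum_e\ell(e)n(e)$.

To separate the dual, we must find an $M$-piece that maximizes given prizes for its requests minus given costs for its steps. The DP of Section 4.1 does this with minor changes. There is one walk, and a cell records whether its start and its end have been passed. A cell also lists the at most $M/\varepsilon$ chosen requests that use the current edge. Hence the ellipsoid method finds an optimal solution $(x,y)$ of polynomial support in polynomial time.

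Let $\theta=0.41$. Select each piece $P$ independently with probability $p_P=\min\{1,\theta x_P\}$, and join the selected pieces by an Euler tour. A request in several selected pieces is carried by just one of them. Serve all remaining requests by Lemma 13, and concatenate the two closed walks at a vertex where both are empty.

A bulky request remains with probability at most $e^{-\theta}<2/3$. Its expected remaining weight, and that of the other requests, is bounded as follows.

- If $d(i)>1/2$, it is at most $2/3\le d(i)+1/6$.
- If $i$ is bulky and $1/(j+1)<d(i)\le1/j$ with $j\ge2$, it is at most $2/(3j)\le1/(j+1)\le d(i)$.
- If $i$ is not bulky, it is at most $(1+2\varepsilon)d(i)$.

A step carries at most one request of the first kind. So in each direction, the expected remaining weight on $e$ is at most $(7/6+2\varepsilon)n(e)$. The expected number of selected steps on $e$ in each direction is at most $\theta y_e$.

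We pay for the larger of the two directions, so we also need variances. Let $m_P(e)=m_P^\to(e)+m_P^\leftarrow(e)\le M$. Changing the decision for $P$ changes each of these four random variables by at most $2m_P(e)$. By the Efron–Stein inequality, each has variance at most
$$\sum_Pp_P\cdot4m_P(e)^2\le8\theta My_e\le4My_e.$$
Its standard deviation is therefore at most $\varepsilon y_e+M/\varepsilon$.

The expected maximum of two random variables is at most the larger mean plus both standard deviations. Hence the expected crossing number of $e$ is at most
$$(\theta+O(\varepsilon))\,y_e+(7/6+O(\varepsilon))\,n(e)+C$$
for a constant $C=C(\varepsilon)$. Multiply by $2\ell(e)$, sum over $e$, and use the bound on the LP value. Since $\theta+7/6<1.58$, Lemma 9 follows. This completes the proofs of Theorems 1 and 2.

## REFERENCES

[1] M. Alicherry and R. Bhatia. 2003. Line system design and a generalized coloring problem. In *ESA*.

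[2] M. J. Atallah and S. R. Kosaraju. 1988. Efficient solutions to some transportation problems with applications to minimizing robot arm travel. *SIAM J. Comput.* 17.

[3] N. Bansal, A. Caprara, and M. Sviridenko. 2009. A new approximation method for set covering problems, with applications to multidimensional bin packing. *SIAM J. Comput.* 39.

[4] A. Bjelde et al. 2017. Tight bounds for online TSP on the line. In *SODA*.

[5] A. L. Buchsbaum, H. Karloff, C. Kenyon, N. Reingold, and M. Thorup. 2004. OPT versus LOAD in dynamic storage allocation. *SIAM J. Comput.* 33.

[6] M. Charikar and B. Raghavachari. 1998. The finite capacity dial-a-ride problem. In *FOCS*.

[7] C.-Y. Chen. 2026. Minimizing total busy time with bounded parallelism: A PTAS for fixed parallelism and a fast 3/2-approximation for parallelism two. arXiv:2611.32048.

[8] A. Das, C. Mathieu, and S. Mozes. 2010. The train delivery problem: Vehicle routing meets bin packing. In *WAOA*.

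[9] S. Even, A. Itai, and A. Shamir. 1976. On the complexity of timetable and multicommodity flow problems. *SIAM J. Comput.* 5.

[10] U. Feige. 1998. A threshold of ln n for approximating set cover. *J. ACM* 45.

[11] W. Fernandez de la Vega and G. S. Lueker. 1981. Bin packing can be solved within 1+ε in linear time. *Combinatorica* 1.

[12] F. Grandoni, T. Mömke, and A. Wiese. 2022. A PTAS for unsplittable flow on a path. In *STOC*.

[13] F. Grandoni, T. Mömke, A. Wiese, and H. Zhou. 2018. A (5/3+ε)-approximation for unsplittable flow on a path: Placing small tasks into boxes. In *STOC*.

[14] D. J. Guan. 1998. Routing a vehicle of capacity greater than one. *Discrete Applied Mathematics* 81.

[15] A. Gupta, M. Hajiaghayi, V. Nagarajan, and R. Ravi. 2010. Dial a ride from k-forest. *ACM Transactions on Algorithms* 6.

[16] D. Kar, A. Khan, and A. Wiese. 2022. Approximation algorithms for Round-UFP and Round-SAP. arXiv:2202.03492.

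[17] S. O. Krumke, J. Rambau, and S. Weider. 2000. An approximation algorithm for the non-preemptive capacitated dial-a-ride problem. Technical report, Zuse Institute Berlin.

[18] V. Kumar and A. Rudra. 2005. Approximation algorithms for wavelength assignment. In *FSTTCS*.

[19] C. C. Lee and D. T. Lee. 1985. A simple on-line bin-packing algorithm. *J. ACM* 32.

[20] C. Mathieu and H. Zhou. 2023. A tight (1.5+ε)-approximation for unsplittable capacitated vehicle routing on trees. In *ICALP*.

[21] J. Zhao and M. Xiao. 2026. Improved approximations for dial-a-ride problems. arXiv:2601.21652.

## A PROOF OF THEOREM 3

Consider 3-CNF formulas in which each variable occurs in five clauses. For some constant $\delta>0$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates a $\delta$ fraction of the clauses [10]. We encode such a formula with a variant of the two-commodity flow gadget of Even, Itai, and Shamir [9].

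**A coloring problem.** We build an acyclic digraph. Every occurrence of a literal gets an *occurrence arc* with two new endpoints. A variable $x$ gets vertices $u_x,u_x'$ and two paths from $u_x$ to $u'_x$. One runs through the occurrence arcs of $x$ and the other through those of $\bar x$, using connecting arcs. A clause $c$ gets a vertex $u_c$ with arcs to the tails of its three occurrence arcs, and a vertex $u_c'$ with arcs from their heads.

We attach colored *inputs* and *outputs* to the vertices. Each $u_x$ has an input of color 1, and each $u'_x$ an output of color 1. Each $u_c$ has an input of color 2, and each $u'_c$ an output of color 2. At every vertex we then add inputs or outputs of color 3, until its incoming arcs and inputs are as many as its outgoing arcs and outputs. Each color has equally many inputs and outputs in total.

Given a coloring of the arcs with colors $1,2,3$, a vertex is *balanced* if the same multiset of colors enters and leaves it. Let $m$ be the number of vertices, which is linear in the number of clauses.

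**Lemma 15.** *If the formula is satisfiable, some coloring balances all vertices. If every assignment violates a $\delta$ fraction of the clauses, every coloring leaves $\Omega(\delta m)$ vertices unbalanced.*

Proof. Given a satisfying assignment, give color 1 to the path of each false literal. For each clause $c$, give color 2 to the three-arc path from $u_c$ to $u_c'$ through one true occurrence. Give color 3 to all other arcs.

Conversely, fix a coloring. Suppose that all vertices on the two paths of $x$ are balanced, and so are the vertices $u_c'$ of its clauses. Then color 1 leaves $u_x$ on one of the two paths. It stays on this path, because no arc entering a balanced $u_c'$ has color 1. Make the corresponding literal false. Set all other variables arbitrarily.

Suppose that this condition holds for the variables of a clause $c$, and that $u_c$ is balanced. Then one occurrence arc of $c$ has color 2, so its literal is true. Each unbalanced vertex spoils this argument for only $O(1)$ clauses. □

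**The instance.** Let $v_1,\dots,v_m$ be a topological order. The path $G$ is
$$a_3,\ a_2,\ a_1,\ v_1,\ \dots,\ v_m,\ b_1,\ b_2,\ b_3.$$
The edges $v_jv_{j+1}$ have length 1, the six other edges have length $m$, and the depot is $a_3$. Let $k$ be one more than the total number of inputs. All requests have demand $1/k$.

- An arc $(u,v)$ becomes a request from $u$ to $v$.
- An input of color $j$ at $v$ becomes a request from $a_j$ to $v$.
- An output of color $j$ at $v$ becomes a request from $v$ to $b_j$.
- We add *anchors* of color $j$ from $a_j$ to $b_j$ until exactly $k$ requests start at $a_j$. There is at least one anchor of each color.

The edge loads are $1,2,3,3,\dots,3,2,1$. Let $F\le30m$ be the flow bound.

If the formula is satisfiable, take a balanced coloring. The requests of color $j$ have load 1 on $[a_j,b_j]$. So the tour
$$a_3\to b_3\to a_2\to b_2\to a_1\to b_1\to a_3$$
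is feasible, and it has length $F$.

Now consider any tour. Call an edge *good* if its number of rightward steps equals its load, and *bad* otherwise. Each bad edge $e$ adds at least $2\ell(e)$ to the flow bound. If a long edge is bad, the tour has length at least $F+2m$. So assume that the six long edges are good.

On a good edge all rightward steps are full, and each request using the edge is on exactly one of them. Suppose that two requests share a rightward step $\sigma$ on a good edge and both use another good edge $f$. Then they share their rightward step on $f$ too. Indeed, both are on board at the first rightward crossing of $f$ after $\sigma$ if $f$ lies to the right, and at the last one before $\sigma$ otherwise.

Apply this to the first three edges in order. For each $j$, the $k$ requests starting at $a_j$ fill one step on $a_1v_1$. Symmetrically, those ending at $b_j$ fill one step on $v_mb_1$. It follows that on every good edge between $a_1$ and $b_1$, each of the three rightward steps carries the anchors of exactly one color.

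Give each request the color of the anchors with which it crosses these good edges. This is consistent, and inputs and outputs receive their prescribed colors. Requests that use no good edge are colored arbitrarily.

Every good edge between $a_1$ and $b_1$ is used by exactly $k$ requests of each color. Hence $v_j$ is balanced whenever both of its edges are good. If every assignment violates a $\delta$ fraction of the clauses, Lemma 15 therefore gives $\Omega(\delta m)$ bad edges. The tour then has length $F+\Omega(\delta m)\ge(1+\Omega(\delta))F$, which proves Theorem 3. □
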